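# Exact Regression of Transitive Closures for Generalized Planning: No Stratified Vocabulary Serves All Domains, but Four Invariant Predicates Do

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstractions for generalized planning use features defined with transitive closures. Certifying such an abstraction requires a formula that tells, before an action is applied, what a closure will be afterwards. Bonet, Fuentetaja, E-Martín and Borrajo give domain-independent first-order formulas that approximate this regression, and ask for better ones. We study whether one finite vocabulary of derived predicates can make the regression exact in all STRIPS domains.

We prove that no *stratified* vocabulary can, whatever its arity. This covers transitive closure logic and stratified Datalog, even with distances and with counting outside the recursion. It follows that directed reachability cannot be maintained by first-order updates under single-edge deletions, starting from an arbitrary graph, if the auxiliary relations are initialized by such definitions.

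We then construct a vocabulary that does serve all domains. It has four isomorphism-invariant, polynomial-time predicates of arity at most 13. For first-order abstractions with monotone numerical features, it yields first-order guarantees that are necessary and sufficient for soundness. Monotonicity can be dropped if guarantees may compare cardinalities. The formulas are large, and the four predicates are not themselves regressed.

## 1 Introduction

A generalized plan solves many instances of a planning domain at once. One way to obtain it is to solve a single abstraction whose actions describe qualitative changes of boolean and numerical features [Bonet and Geffner, 2018]. The abstraction can be learned from a few transitions [Bonet et al., 2019a], but its solutions are only known to work on instances where it is sound.

Bonet et al. [2019b] synthesize first-order *guarantees* of soundness from the domain and the abstraction. The synthesis is driven by a *base*, which says how each atom of the language is affected by each action. For the atoms of the domain their base is exact. For the transitive closures $p^+$ and $p^*$ it gives only necessary and sufficient conditions that may differ, so a guarantee may reject an instance on which the abstraction is sound. Finding better bases, and understanding their limits, is the first problem that they leave open.

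The natural remedy is to add derived predicates. If an action deletes one edge, it is enough to know which vertices are connected by paths that avoid two given vertices. But an action with more deletions asks for another predicate, and so does the regression of the predicate just added. The same happens when regression is performed under the closure operator, where each step produces a new closure [Cui et al., 2022]. Can some finite set of predicates end this process?

A related question has a long history in database theory [Patnaik and Immerman, 1997]. After an edge deletion, the new closure is first-order definable from the old one on acyclic graphs [Dong and Su, 1995]. On general graphs it is not [Dong et al., 1995], even with arbitrary unary auxiliary relations [Dong and Su, 1998]. Directed reachability can be maintained with counting [Hesse, 2003], and even in first-order logic [Datta et al., 2018]. The latter algorithm starts from the empty graph and uses the history of changes to order the vertices. A planning state comes with neither a history nor an order.

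Grädel and Siebertz [2012] consider arbitrary unordered initial structures whose auxiliary relations are defined in some logic. They maintain undirected reachability, and prove lower bounds for equal cardinality and tree isomorphism. For directed reachability under single-edge changes, Zeume and Schwentick [2015] rule out auxiliary relations of every arity in this setting, but only for quantifier-free updates. We know of no such bound for full first-order logic.

This paper has four contributions:

1. No stratified vocabulary gives exact bases for all domains. For each one, some abstraction is sound on an infinite collection of instances of which every valid guarantee accepts only finitely many.
2. Directed reachability cannot be maintained under single-edge deletions from a stratified initialization of any arity, even if the update formulas can count.
3. Four invariant polynomial-time predicates give exact first-order bases for all STRIPS domains, with no order, no extra objects, and no restriction on the states.
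4. The resulting guarantees characterize the soundness of first-order abstractions, provided that numerical features are monotone or that guarantees may compare cardinalities.

Sections 2 and 3 give background and definitions. The lower bound is proved in Sect. 4, and the exact base is built in Sect. 5. Section 6 derives the guarantees, and Sect. 7 discusses what remains open.

## 2 Background

### 2.1 Abstractions and Guarantees

We follow Bonet et al. [2019b]. A STRIPS domain $\mathcal D$ has constants, predicates, and action schemas $a(\bar z)$ with finite lists of preconditions, add effects and delete effects. States are finite structures, and $res(a(\bar o),s)$ is the result of applying a ground action in $s$. The signature $\sigma(\mathcal D)$ contains the symbols of $\mathcal D$ and the closures $p^+$ and $p^*$ of each binary predicate $p$.

In a *first-order abstraction*, each feature is given by a first-order formula $\Psi_C(\bar x)$ over $\sigma(\mathcal D)$. A boolean feature tells whether the extension of the formula is non-empty, and a numerical feature gives its size. A feature is *monotone* in an instance if, in every transition from a reachable state, the old and new extensions are comparable by inclusion.

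An abstract action $\bar a=\langle \mathrm{Pre};\mathrm{Eff}\rangle$ *represents* a ground action in a state if both are applicable and the ground action behaves as follows:

- It makes the boolean literals in Eff true.
- It increases the features $n$ with $n{\uparrow}\in\mathrm{Eff}$, and decreases those with $n{\downarrow}\in\mathrm{Eff}$.
- It preserves the values of all other features.

We only consider instances that comply with the abstraction. That is, the initial state satisfies the abstract initial condition, and every state that satisfies the abstract goal is a goal state. The abstraction is *sound* for such an instance if each abstract action that is applicable in a reachable state represents some ground action there.

A *guarantee* has one formula $\Phi_{\bar a}=\exists\bar z\bigvee_a\Psi^a_{\bar a}(\bar z)$ per abstract action. It is *valid* if, in every state, $\mathrm{Pre}(\bar a)\land\Psi^a_{\bar a}(\bar o)$ implies that $\bar a$ represents $a(\bar o)$. It *accepts* an instance if all the formulas $\mathrm{Pre}(\bar a)\Rightarrow\Phi_{\bar a}$ hold in all reachable states. Acceptance by a valid guarantee implies soundness.

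### 2.2 Counting and Locality

A *counting formula* is a first-order formula that may also use quantifiers $\exists^{\ge j}x$ and comparisons $\#\bar x.\varphi\le\#\bar y.\psi$ between numbers of satisfying tuples. Its *depth* is the largest number of nested bound variables.

On a fixed finite structure, comparisons can be eliminated without increasing the depth. Indeed, a comparison is a disjunction of conjunctions of statements $\#\bar x.\varphi=j$. In turn, $\#x\bar y.\varphi=j$ is a disjunction of formulas $\bigwedge_i\exists^{=c_i}x\,(\#\bar y.\varphi=i)$, over the sequences $(c_i)$ with $\sum_i i\,c_i=j$.

The *$\rho$-neighborhood* of a tuple in an undirected graph is the subgraph induced by the vertices within distance $\rho$ of the tuple, with the tuple distinguished. We use the following standard result [Libkin, 2004, Chs. 4 and 8].

**Theorem 1 (Locality).** *Two tuples of a finite undirected graph that have isomorphic $3^r$-neighborhoods satisfy the same counting formulas of depth at most $r$.*

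## 3 Vocabularies and Exact Bases

A *derived predicate* $R$ assigns to each finite digraph $G=(U,E)$ a relation of fixed arity on $U$. The assignment must be invariant under isomorphisms, as is any definition that does not depend on the names of objects.

A *vocabulary* $\mathcal V$ is a finite set of derived predicates. The signature $\sigma_{\mathcal V}(\mathcal D)$ extends $\sigma(\mathcal D)$ with a symbol $R_p$ for each $R\in\mathcal V$ and binary predicate $p$. This symbol is interpreted by applying $R$ to the graph of $p$.

**Definition 2 (Exact Base).** An *exact base* for $\mathcal D$ over $\mathcal V$ has a first-order formula $\mathcal T(a,p)(\bar z,\bar x)$ over $\sigma_{\mathcal V}(\mathcal D)$ for each schema $a$ and each relation symbol $p$ of $\sigma(\mathcal D)$, closures included. Whenever $a(\bar o)$ is applicable in a state $s$, it must satisfy
$$s\vDash\mathcal T(a,p)(\bar o,\bar u)\quad\text{iff}\quad res(a(\bar o),s)\vDash p(\bar u).$$
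The vocabulary is *adequate* if every STRIPS domain has an exact base over it.

The new predicates need not be regressed. This makes the lower bound stronger, and it is enough for the synthesis of guarantees.

**Example.** Take a domain with one predicate $E$ and one schema $\mathrm{Unlink}(u,v)$ that deletes $E(u,v)$. On a directed cycle, $E^*$ holds for all pairs. After a deletion it is the linear order of a path, which is not first-order definable from $E$. Hence the empty vocabulary is not adequate.

Let $\mathrm{Avoid}_m(x,y,z_1,\dots,z_m)$ say that $x$ and $y$ are outside $S=\{z_1,\dots,z_m\}$ and that $x$ reaches $y$ in $G-S$. This domain has an exact base over $\{\mathrm{Avoid}_2\}$. Likewise, each single domain has an exact base over some $\{\mathrm{Avoid}_m\}$, as the proof of Theorem 13 shows. The issue is whether a finite vocabulary can replace all these predicates. ∎

A *program* is a finite sequence of *strata*. A stratum defines new predicates as the least relations closed under finitely many rules
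$$R(\bar x)\leftarrow R_1(\bar x_1),\dots,R_j(\bar x_j),\ \varphi(\bar x_0).$$
Here $R,R_1,\dots,R_j$ belong to the stratum, and the *guard* $\varphi$ is a counting formula over the input relations and earlier strata. Nullary predicates are allowed. An *$(h,k,r)$-program* has $h$ strata (possibly empty), at most $k$ free variables per rule, and guards of depth at most $r$.

**Definition 3 (Stratified Vocabulary).** A vocabulary is *stratified* if there are $h,k,r$ such that, on each digraph, its predicates are defined by some $(h,k,r)$-program. The program may depend on the digraph.

**Example.** Stratified Datalog is included. So is transitive closure logic, with any arity, parameters and nesting, since each closure operator takes one stratum.

As the program may depend on the graph, numerical arguments can be grounded. For instance, the rules
$$D_0(x,x)\leftarrow\top,\qquad D_{i+1}(x,z)\leftarrow D_i(x,y),\ (y=z\lor E(y,z))\qquad(i<|U|)$$
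compute all distances in one stratum. Later strata may compare these distances, count the vertices in balls, and start new recursions from the results. ∎

## 4 No Stratified Vocabulary Is Adequate

We define an operation on graphs that adds a bounded number of *hubs* and makes one stratum useless. After $h$ applications, a program with $h$ strata sees only local information about the original graph. Deleting the hubs then exposes its connectivity.

Adding vertices that are adjacent to everything is how Schirrmacher et al. [2022] separate the undirected versions of the predicates $\mathrm{Avoid}_m$. This alone fails against a program, whose guards can recognize such vertices and avoid them. We therefore also make the hubs locally indistinguishable from ordinary vertices. The analysis uses the existential pebble argument of Kolaitis and Vardi [1995]. Spending one level of a construction per alternation is familiar from Kolaitis [1991].

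### 4.1 Coded Structures

A relational structure $B$ is *coded in* a graph $G=(U,E)$ if two conditions hold:

- The universe of $B$ is a finite disjoint union of *sorts*, each a copy of $U^0$, $U^1$ or $U^2$. An element thus has a sort and at most two *coordinates* in $U$.
- For each choice of sorts for its arguments, each relation of $B$ is defined by a quantifier-free formula about their coordinates in $G$.

**Lemma 4 (Translation).** *Let $B$ be coded in $G$, and let $\Pi$ be an $(h,k,r)$-program on $B$. There is an $(h,2k,2r)$-program $\Pi'$ on $G$ with the following property. Every counting formula of depth $d$ over $B$ and $\Pi$, with the sorts of its free variables fixed, is equivalent to a counting formula of depth at most $2d$ over $G$ and $\Pi'$ about their coordinates.*

*Proof.* Eliminate comparisons as in Sect. 2.2. Split each predicate of $\Pi$ into one predicate per tuple of sorts, and replace each variable by its coordinates. Atoms of $B$, including equalities, become quantifier-free formulas.

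A subformula $\exists^{\ge j}w\,\psi$ says that the numbers of witnesses in the different sorts add up to at least $j$. It is thus a boolean combination of statements $\#\bar x.\psi_\tau=i$, where $|\bar x|\le2$ and $\psi_\tau$ translates $\psi$ for $w$ of sort $\tau$. Hence the depth at most doubles.

Replace each rule by one translated rule per assignment of sorts to its variables. Derivations in $\Pi$ and $\Pi'$ then correspond step by step. ∎

### 4.2 Removing One Stratum

Let $G=(U,E)$ be an undirected graph without loops. Let $G^+$ extend it with $q$ new vertices, the *hubs*, each adjacent to all other vertices of $G^+$. The vertices of $G^+$ are called *junctions*, and form the set $J$. Let $L$ be the disjoint union of $J$ and $\{1,\dots,q\}$.

The undirected graph $T_{q,n}(G)$ has as vertices the junctions and the triples $(u,v,t)\in J\times L\times\{1,\dots,n\}$. Its only edges are the following:

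- For each $u\in J$ and $v\in L$, there is a path $u,(u,v,1),\dots,(u,v,n)$. Its $n$ triples form an *arm* at $u$.
- The tips $(u,v,n)$ and $(v,u,n)$ are adjacent whenever $uv$ is an edge of $G^+$.

Two joined arms form a *bridge*, and any other arm is a *tail*. Bridges and tails are called *strings*. There is exactly one bridge per edge of $G^+$. Every junction has exactly $|L|$ arms, of which at least $q$ are tails.

The graph $T_{q,n}(G)$ is coded in $G$. The set $U$ is one sort, and each hub is a sort without coordinates. The sort of a triple records $t$, and records for each of $u$ and $v$ whether it lies in $U$ or else which hub or number it is.

**Lemma 5 (Collapse).** *Let $k\ge1$, $q=2k$, $n=3^r+1$, and $H=T_{q,n}(G)$. The expansion of $H$ with the predicates of any $(1,k,r)$-program is coded in $G$.*

*Proof.* The *span* of a tuple $\bar b$ of $H$ is the subgraph induced by its entries, the strings that contain an entry, and the junctions attached to those strings. It has at most $|\bar b|$ strings and $2|\bar b|$ junctions.

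Write $\bar b\preceq\bar c$ if there is an isomorphism $f$ from the span of $\bar b$ onto the span of $\bar c$ such that:

- $f(\bar b)=\bar c$;
- $f(w)$ is a junction iff $w$ is a junction;
- junctions adjacent in $G^+$ are mapped to junctions adjacent in $G^+$.

Non-adjacency in $G^+$ need not be preserved. Such an $f$ maps bridges to bridges and tails to tails. By restricting $f$, we see that $\preceq$ is inherited by corresponding subtuples. We establish three more properties.

*(i) If $\bar b\preceq\bar c$, the two tuples satisfy the same counting formulas of depth at most $r$ in $H$.*

Enlarge each span by adding, at each of its junctions $u$, the first $n-1$ vertices of every arm at $u$ that is outside the span. Since tips are omitted, this only attaches pendant paths. Their number at $u$ is $|L|$ minus the degree of $u$ in the span, and it is the same at $f(u)$. So $f$ extends to an isomorphism of the enlarged spans.

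A path of length at most $n-1=3^r$ that starts in a span stays in the enlarged span. Thus the $3^r$-neighborhoods of $\bar b$ and $\bar c$ are isomorphic, and Theorem 1 applies.

*(ii) If $\bar b\preceq\bar c$ and $|\bar b|<k$, then for each vertex $w$ there is $w'$ with $\bar bw\preceq\bar cw'$.*

The span of $\bar bw$ has at most two new junctions and one new string. Map the new junctions to distinct hubs outside the span of $\bar c$. Such hubs exist because that span has at most $2k-2$ junctions. Adjacency in $G^+$ is preserved, since a hub is adjacent to all other junctions.

If the new string is a tail at $u$, map it to a tail at $f(u)$ outside the span of $\bar c$. There are at least $q$ tails at $f(u)$, so one is available.

If it is the bridge between $u$ and $v$, then $f(u)f(v)$ is an edge of $G^+$, and we map it to the bridge for that edge. This bridge is outside the span of $\bar c$. Otherwise its preimage would be a second bridge between $u$ and $v$.

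In all cases, take $w'=f(w)$.

*(iii) If $\bar b$ and $\bar c$ have the same sorts, and their lists of coordinates satisfy the same atomic formulas in $G$, then $\bar b\preceq\bar c$.*

Let $g$ send the coordinates of $\bar b$ to those of $\bar c$, and fix all hubs and numbers. It preserves adjacency and non-adjacency in $G^+$. Hence $u\mapsto g(u)$ and $(u,v,t)\mapsto(g(u),g(v),t)$ define the required isomorphism.

We now show by induction on derivations that, if $R(\bar b)$ is derivable and $\bar b\preceq\bar c$, then $R(\bar c)$ is derivable. Let $\bar b^*$ be the assignment to the at most $k$ variables of the last rule used. By repeated use of (ii), the assignment that $\bar c$ gives to the head variables extends to an assignment $\bar c^*$ with $\bar b^*\preceq\bar c^*$. The guard holds at $\bar c^*$ by (i). The other body atoms hold by the induction hypothesis, applied to subtuples. So the rule derives $R(\bar c)$.

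By (iii), once the sorts are fixed, membership in $R$ depends only on the atomic formulas satisfied by the coordinates. Therefore $R$ has a quantifier-free definition in $G$. ∎

### 4.3 The Lower Bound

**Theorem 6 (Lower Bound).** *Let $h,k\ge1$, $r\ge0$ and $m=(2^{h+2}-4)k$. There are digraphs $\Gamma_\ell$, for $\ell\ge2$, each with a list $\bar e$ of $m$ edges and with vertices $x,y,y'$, such that:*

1. *In $\Gamma_\ell$, $x$ reaches both $y$ and $y'$. After deleting $\bar e$, it reaches $y$ but not $y'$.*
2. *For every $d$ and all sufficiently large $\ell$, no counting formula of depth $d$ over $\Gamma_\ell$ and any $(h,k,r)$-program distinguishes $(x,y,\bar e)$ from $(x,y',\bar e)$.*

*Proof.* Let $G_h$ be the disjoint union of two undirected cycles of length $2\ell$. Let $u$ and $v$ be antipodal vertices of one cycle, and let $v'$ be a vertex of the other. For $i=h,\dots,1$, put
$$k_i=2^ik,\qquad r_i=2^ir,\qquad G_{i-1}=T_{2k_i,\;3^{r_i}+1}(G_i).$$
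Altogether $\sum_{i=1}^h2k_i=m$ hubs are added, and all of them are vertices of $G_0$.

The digraph $\Gamma_\ell$ has two vertices $w^{in},w^{out}$ and an edge $w^{in}\to w^{out}$ for each vertex $w$ of $G_0$. It also has an edge $w^{out}\to z^{in}$ whenever $w$ and $z$ are adjacent in $G_0$. Let $\bar e$ list the edges $w^{in}\to w^{out}$ of the hubs. Let $x,y,y'$ be the out-copies of $u,v,v'$.

For claim 1, $G_0$ is connected, so $x$ reaches $y$ and $y'$. For any set $X$ of vertices of $G_i$, two vertices of $G_i-X$ are connected in $G_i-X$ iff they are connected in $G_{i-1}$ after removing $X$ and the hubs added at that step. By induction, removing all hubs from $G_0$ leaves $u$ connected to $v$ but not to $v'$. Deleting $\bar e$ has the same effect in $\Gamma_\ell$.

For claim 2, take an $(h,k,r)$-program and a formula of depth $d$. As $\Gamma_\ell$ is coded in $G_0$, Lemma 4 gives an $(h,k_1,r_1)$-program and a formula of depth at most $2d$ on $G_0$.

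Suppose that we have an $(h-i+1,k_i,r_i)$-program and a formula on $G_{i-1}$. By Lemma 5, the expansion of $G_{i-1}$ with the first stratum is coded in $G_i$. Apply Lemma 4 to this expansion and to the remaining strata. This gives an $(h-i,2k_i,2r_i)$-program on $G_i$, and at most doubles the depth of the formula.

After $h$ steps no stratum is left. Each hub has lost its coordinate at the step that introduced it. The vertices $y$ and $y'$ have had the same sort at every step. We are thus left with one counting formula on $G_h$, of depth at most $d'=2^{h+1}d$, evaluated at $(u,v)$ and at $(u,v')$.

If $\ell\ge2\cdot3^{d'}+2$, both pairs have as $3^{d'}$-neighborhood two disjoint paths with $2\cdot 3^{d'}+1$ vertices, centered at their entries. By Theorem 1, the formula does not distinguish them. ∎

**Corollary 7 (Incompleteness).** *No stratified vocabulary $\mathcal V$ is adequate. Moreover, for each such $\mathcal V$ there are a domain, an abstraction with one boolean feature and one action, and infinitely many instances for which it is sound, such that every valid guarantee over $\sigma_{\mathcal V}$ accepts only finitely many of them. Both claims hold even if bases and guarantees use counting formulas.*

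*Proof.* Add $E^+$ and $E^*$ to $\mathcal V$, which remains stratified. Take $m$ and $\Gamma_\ell$ from Theorem 6.

The domain has one predicate $E$, constants $\mathsf s$ and $\mathsf t$, and $2m$ constants for the endpoints of $\bar e$. Its only action, Cut, has no parameters or preconditions and deletes those $m$ edges. The abstraction has a feature $conn$ given by $E^*(\mathsf s,\mathsf t)$ and the action $\bar a=\langle conn;\neg conn\rangle$. Its initial condition is $conn$ and its goal is $\neg conn$.

Let $P_\ell$ have initial state $\Gamma_\ell$, with $\mathsf s=x$ and $\mathsf t=y'$, and an empty goal. It complies with the abstraction. The abstraction is sound for it, because $\bar a$ is applicable only in the initial state, where it represents Cut.

In the state that differs only by having $\mathsf t=y$, the action $\bar a$ is applicable but does not represent Cut. The formula $\Phi_{\bar a}$ of a valid guarantee is false there. By Theorem 6, it is also false in the initial state of $P_\ell$ for all large $\ell$.

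Finally, the sentence $\mathcal T(\mathrm{Cut},E^*)(\mathsf s,\mathsf t)$ of an exact base would distinguish the two states for every $\ell$. So no exact base exists. ∎

The domain above depends on $\mathcal V$. If the derived predicates must themselves be updated, the single domain with Unlink is already an obstacle.

An *update system* starts from an arbitrary digraph, with auxiliary relations initialized by a vocabulary that contains $E^*$. When an edge is deleted, each auxiliary relation is replaced by the value of a fixed formula over that edge, the graph, and the current auxiliary relations. The system *maintains reachability* if the relation initialized by $E^*$ always equals the current closure. The other relations need not keep their initial meaning.

**Corollary 8 (Single Deletions).** *No update system with a stratified initialization maintains directed reachability, even if its updates are counting formulas.*

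*Proof.* Take $m$ from Theorem 6, and substitute the update formulas into one another $m$ times. This gives a counting formula over the initial relations that defines reachability after deleting $\bar e$. It distinguishes $(x,y,\bar e)$ from $(x,y',\bar e)$ in every $\Gamma_\ell$, a contradiction. ∎

## 5 An Exact General Base

The graphs $\Gamma_\ell$ do not defeat all invariant vocabularies. We now give four predicates from which every $\mathrm{Avoid}_m$ is first-order definable.

On ordered graphs this follows from known linear algebra. The difficulty is that invariant predicates cannot order interchangeable objects, so a large state may offer almost no room for writing numbers. We run the algebra on ordered quotients of the graph, and show that the deletions that these quotients cannot handle do not matter.

### 5.1 Ordered Graphs

The next lemma is a static form of the matrix-inverse method for reachability [Sankowski, 2004; Datta et al., 2018; van den Brand and Saranurak, 2019].

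Let $H$ be a digraph on $\{0,\dots,n-1\}$ with adjacency matrix $A$. Let $B=(n+1)I-A$, and let $W$ be the adjugate of $B$. Write numbers below $n^4$ as 4-tuples of vertices in base $n$. The 10-ary relation $\mathrm{Res}(u,v,\bar q,\bar c)$ says that $q\ge1$ and $W[u,v]\bmod q=c$. We treat $+$ and $\times$ as ternary relations on the vertices.

**Lemma 9 (Ordered Case).** *For each $j$, one first-order formula over $<,+,\times,\mathrm{Res}$ defines $\mathrm{Avoid}_j$ on all such digraphs with $n\ge2$.*

*Proof.* Let $S$ be the avoided set, let $T$ be its complement, and let $x,y\in T$. The row sums of $A$ are at most $n$, so
$$B[T,T]^{-1}=\sum_{i\ge0}(n+1)^{-i-1}A[T,T]^i.$$
Its $(x,y)$ entry is non-zero iff $x$ reaches $y$ in $H-S$.

The same series shows that $M=B^{-1}$ exists. By block inversion, $M[S,S]$ is invertible and its Schur complement in $M$ is $B[T,T]^{-1}$. Write $Sx$ for the list of elements of $S$ followed by $x$. Then
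$$\det M[Sx,Sy]=\det M[S,S]\cdot B[T,T]^{-1}[x,y].$$
As $W=\det(B)\,M$, reachability is equivalent to $\Delta\neq0$, where $\Delta=\det W[Sx,Sy]$ is an integer.

Each row of $B$ has absolute sum at most $2n$. So the entries of $W$ have absolute value at most $(2n)^{n-1}$, and $|\Delta|\le(2n)^{n^2}\le2^{n^3}$. Moreover, $\mathrm{lcm}(1,\dots,N)\ge2^N$ for $N\ge9$ [Nair, 1982]. Thus $\Delta\ne0$ iff $\Delta\not\equiv0\pmod q$ for some $1\le q<n^4$.

The formula checks that $x,y\notin S$ and branches on the equalities among the $j$ avoided vertices. It then quantifies $q$, reads at most $(j+1)^2$ residues from Res, and evaluates the determinant expansion modulo $q$. This is first-order because order, addition and multiplication on tuples of fixed length are first-order definable from $<,+,\times$ [Schweikardt, 2005]. ∎

### 5.2 Cells and Quotients

Fix a digraph $G$. Two tuples of the same length, at most six, are *equivalent* if they satisfy the same formulas of $C^6$, which is first-order logic with quantifiers $\exists^{\ge j}$ and six variable names. As $G$ is finite, each class is defined on $G$ by one such formula.

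Weisfeiler–Leman refinement computes these classes in polynomial time, together with a linear order on them that is invariant under isomorphisms. This order is definable in fixed-point logic with counting [Cai et al., 1992; Otto, 1997].

For a tuple $\bar b$ of length at most four, the *cell* $[w]_{\bar b}$ is the set of vertices $w'$ such that $\bar bw'$ is equivalent to $\bar bw$. Each entry of $\bar b$ forms a cell by itself, and extending $\bar b$ refines the cells. The *quotient* $Q_{\bar b}$ has the cells as vertices, with an edge $X\to Y$ if $G$ has an edge from $X$ to $Y$. It inherits a linear order from the classes.

**Lemma 10 (Cells).**

1. *Let $X$ and $Y$ be cells over $\bar b$. All vertices of $X$ have equally many successors in $Y$, and all vertices of $Y$ have equally many predecessors in $X$.*
2. *For all vertices $x,y,u,v,w$,*
$$|[w]_{xy}|\le|[u]_{xy}|\cdot|[v]_{xy}|\cdot|[w]_{xyuv}|.$$

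*Proof.* Having exactly $j$ successors in $Y$ is a $C^6$ property of $\bar bw$, and similarly for predecessors. This proves the first claim.

For the second, let $\Theta$ be the set of triples $(u',v',w')$ such that $xyu'v'w'$ is equivalent to $xyuvw$. Having an extension to this class is a $C^6$ property of $xyw$. Hence every $w'\in[w]_{xy}$ occurs in some triple, and $|[w]_{xy}|\le|\Theta|$.

Every pair $(u',v')$ that occurs in $\Theta$ lies in $[u]_{xy}\times[v]_{xy}$. As $xyu'v'$ is equivalent to $xyuv$, the pair occurs in exactly $|[w]_{xyuv}|$ triples. ∎

The next lemma says that a few vertices in large cells cannot block a connection between vertices in small cells.

**Lemma 11 (Rerouting).** *Let $m\ge1$, and let $K$ be a union of cells over $xy$, each of size at most $\beta$. Let $S'$ be a set of at most $m$ vertices, each in a cell over $xy$ of size greater than $m\beta^2$. Let $u,v\in K$ be distinct. If some path from $u$ to $v$ has its interior outside $K$, then some such path has its interior outside $K\cup S'$.*

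*Proof.* Project the path to $Q_{xyuv}$ and remove cycles. This gives a path of distinct cells
$$\{u\}=X_0,X_1,\dots,X_j=\{v\}$$
whose interior cells are disjoint from $K$.

Start at $u$, and from a vertex of $X_i$ move to a uniformly random successor in $X_{i+1}$. By Lemma 10(1), the move is always possible, and the $i$-th vertex is uniformly distributed on $X_i$. The resulting path ends at $v$.

A vertex $z\in S'$ lies in at most one $X_i$. By Lemma 10(2), it is visited with probability at most
$$\frac1{|[z]_{xyuv}|}\le\frac{\beta^2}{|[z]_{xy}|}<\frac1m.$$
By the union bound, some outcome avoids all of $S'$. ∎

### 5.3 The Base

Identify the ordered vertices of $Q_{xyu}$ with an initial segment of the natural numbers. For each $R\in\{<,+,\times,\mathrm{Res}\}$, define a derived predicate on $G$ by
$$\widehat R(x,y,u,w_1,\dots,w_j)\quad\text{iff}\quad Q_{xyu}\vDash R\bigl([w_1]_{xyu},\dots,[w_j]_{xyu}\bigr).$$
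Let $\mathcal V_0$ consist of these four predicates. They are invariant, have arity at most 13, and are computable in polynomial time. They are also definable in fixed-point logic with counting, since polynomial-time relations on ordered structures are fixed-point definable [Libkin, 2004, Ch. 10].

A first-order formula over $<,+,\times,\mathrm{Res}$ about $Q_{xyu}$ translates into one over $\mathcal V_0$ about $G$. Quantifiers range over representatives of cells, and two cells are equal iff neither precedes the other. The cells over $xy$ are those over $xyx$. Hence the statements "$w'\in[w]_{xy}$" and, for fixed $\beta$, "$|[w]_{xy}|\le\beta$" are first-order over $\mathcal V_0$.

**Theorem 12 (Avoidance).** *For each $m\ge1$, one can compute a first-order formula over $E$ and $\mathcal V_0$ that defines $\mathrm{Avoid}_m$ on all finite digraphs.*

*Proof.* Let $S=\{z_1,\dots,z_m\}$. The cases $x\in S$, $y\in S$ and $x=y$ are decided by equalities, so assume that none of them holds. Every $Q_{xyu}$ then has at least two vertices.

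Put $\beta_0=1$ and $\beta_{i+1}=(m+1)\beta_i^2$. The $m+1$ intervals $(\beta_i,\beta_{i+1}]$, for $0\le i\le m$, are disjoint. So one of them contains none of the sizes $|[z]_{xy}|$ for $z\in S$. For such an $i$, let
$$K=\{x,y\}\cup\bigcup\bigl\{[z]_{xy}: z\in S,\ |[z]_{xy}|\le\beta_i\bigr\}.$$
Then $|K|\le m\beta_i+2$, and every vertex of $S\setminus K$ lies in a cell of size greater than $m\beta_i^2$.

Let $\Lambda$ be the digraph on $K$ with an edge $u\to v$, for $u\ne v$, whenever $G$ has a path from $u$ to $v$ with interior outside $K$. We claim that
$$x\text{ reaches }y\text{ in }G-S\quad\text{iff}\quad x\text{ reaches }y\text{ in }\Lambda-S.\tag{1}$$
From left to right, cut a simple path at its visits to $K$. From right to left, Lemma 11 realizes each edge of $\Lambda$ by a path whose interior avoids $K\cup S$.

It remains to define $\Lambda$. For $u\in K$, let $K_u=K\setminus\{u\}$. This is a non-empty union of at most $m\beta_i+1$ cells over $xyu$. For $v\in K_u$, there is an edge $u\to v$ in $\Lambda$ iff $u$ reaches some predecessor $w$ of $v$ in $G-K_u$.

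Now $u$ reaches $w$ in $G-K_u$ iff $[u]_{xyu}$ reaches $[w]_{xyu}$ in $Q_{xyu}$ while avoiding the cells of $K_u$. In one direction, project the path. In the other, lift the path of cells backwards from $w$ by Lemma 10(1). The lift arrives at the cell $\{u\}$. By Lemma 9, this condition is first-order over $\mathcal V_0$.

The final formula is a disjunction over $0\le i\le m$. The $i$-th disjunct says that no size $|[z]_{xy}|$ with $z\in S$ lies in $(\beta_i,\beta_{i+1}]$, and that the right-hand side of (1) holds. The sets $K$ and $K_u$ are definable and of bounded size, so they can be listed by existential quantifiers. Reachability in a definable graph of bounded size is first-order. ∎

**Example.** Let $G$ consist of $N$ parallel routes $x\to w_i\to y$. The quotient $Q_{xy}$ has three vertices for every $N$, so it does not tell how many routes there are. If $N$ is large compared with $m$, the formula ignores the deleted vertices, as some route survives. Otherwise, it lists the whole middle cell in $K$ and inspects the routes one by one. ∎

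**Theorem 13 (Exact General Base).** *The vocabulary $\mathcal V_0$ is adequate, and an exact base can be computed from the domain.*

*Proof.* For a predicate $p$ of the domain, the effects of a schema $a$ give a quantifier-free formula $p'=\mathcal T(a,p)$. It says that the atom is added, or that it holds and is not deleted.

Let $p$ be binary, and let $\bar t$ list the $m$ terms that occur in effects of $a$ on $p$. If $m=0$, the closures do not change. Otherwise, use Theorem 12 on the graph of $p$ to define
$$\mathrm{Step}(u,v)\ :=\ u=v\ \lor\ p'(u,v)\ \lor\ \mathrm{Avoid}_m(u,v,\bar t).$$

The old and new graphs agree outside the objects named by $\bar t$, so Step implies reachability in the new graph. Conversely, a simple path in the new graph has at most $2m$ edges that touch those objects, and at most $m+1$ maximal subpaths that avoid them. Hence we may take $\mathcal T(a,p^*)$ to be the $(3m+1)$-fold composition of Step.

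Finally, $\mathcal T(a,p^+)$ is the composition of $p'$ with $\mathcal T(a,p^*)$. ∎

The proof only uses that the change is first-order definable and confined to boundedly many named objects. So the same vocabulary also gives exact regression through any fixed sequence of schemas.

## 6 Necessary and Sufficient Guarantees

Consider a feature with formula $\Psi(\bar x)$. Replacing its atoms by the formulas of the exact base gives a formula $\Psi'(\bar z,\bar x)$ for its extension after $a(\bar z)$. Let $\Psi^a_{\bar a}(\bar z)$ be the conjunction of the preconditions of $a(\bar z)$ and $\bar a$ with one condition per feature:

| Feature | Effect of $\bar a$ | Condition |
|---|---|---|
| boolean | $f$ | $\exists\bar x\,\Psi'$ |
| boolean | $\neg f$ | $\neg\exists\bar x\,\Psi'$ |
| boolean | none | $\exists\bar x\,\Psi\Leftrightarrow\exists\bar x\,\Psi'$ |
| numerical | $n{\uparrow}$ | $\#\bar x.\Psi<\#\bar x.\Psi'$ |
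| numerical | $n{\downarrow}$ | $\#\bar x.\Psi>\#\bar x.\Psi'$ |
| numerical | none | $\#\bar x.\Psi=\#\bar x.\Psi'$ |

Call the resulting guarantee $\mathcal G^{\#}$. As in Bonet et al. [2019b], we obtain a first-order guarantee $\mathcal G$ by replacing the three comparisons with $\subsetneq$, $\supsetneq$ and $=$ between the extensions.

**Theorem 14 (Exact Guarantees).** *For every STRIPS domain and first-order abstraction, the guarantees $\mathcal G^{\#}$ and $\mathcal G$ over $\sigma_{\mathcal V_0}$ are valid. For every complying instance $P$:*

1. *The abstraction is sound for $P$ iff $\mathcal G^{\#}$ accepts $P$.*
2. *If the numerical features are monotone in $P$, the abstraction is sound for $P$ iff $\mathcal G$ accepts $P$.*

*Proof.* By Theorem 13 and induction on formulas, $\Psi'$ defines the new extension whenever the action is applicable. The table thus restates the definition of representation. So the formula $\Psi^a_{\bar a}(\bar o)$ of $\mathcal G^{\#}$ holds in a state iff $\bar a$ represents $a(\bar o)$ there. This gives the validity of $\mathcal G^{\#}$ and the first claim.

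Each condition of $\mathcal G$ implies the corresponding condition of $\mathcal G^{\#}$, so $\mathcal G$ is valid. The converse implication holds when the two extensions are comparable by inclusion. This gives the second claim. ∎

## 7 Discussion and Future Work

The gap between necessary and sufficient conditions in a general base cannot be closed by finitely many additional closures, distances, or stratified Datalog predicates. Handling more and more deletions forces the number of strata or of variables to grow. The gap can be closed by predicates whose definitions count inside a recursion, as Weisfeiler–Leman refinement does. Thus the failure of stratified vocabularies is not forced by symmetry or by bounded arity.

Theorem 13 is a result about expressive power. Its thresholds grow doubly exponentially with the number of affected objects, and we make no claim that the formulas are practical. Distance features are outside its scope, as they are outside first-order abstractions. Checking a guarantee on the reachable states also remains a separate task.

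Two questions remain open. First, unrestricted PDDL axioms have the power of least fixed-point logic, which exceeds that of stratified Datalog [Grundke and Röger, 2026]. Our lower bound does not cover recursion through universal quantifiers, and our construction uses counting. So we do not know whether such axioms can define an adequate vocabulary. Second, we do not know whether some invariant vocabulary that contains $E^*$ admits exact first-order regression for all of its own predicates. By Corollary 8, it could not be stratified.
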